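\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}

\title{An elementary proof of the Natarajan dimension bound\\ for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin (2022) bounded by $\cO(dp^2)$ the Natarajan dimension of $d$-class neural networks with $p$ hidden-layer weights and binary, linear or ReLU activations. The proof rests on Warren's theorem from real algebraic geometry. We give a short, self-contained proof that needs only calculus and linear algebra. Each labeling is encoded by the minimizer of a regularized squared hinge loss, and the possible minimizers are bounded by counting monomials. The same argument sharpens the bound to $\cO(p^2+dp)$.
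\end{abstract}

\section{Backgrounds}

A classifier chosen for its small training error can be trusted only if the class it came from cannot fit arbitrary labels. With finitely many labels, this capacity is measured by the dimension of \citet{natarajan1989}, which controls the sample size needed by empirical risk minimization \citep{daniely2011}.

\subsection{Natarajan dimension}

Throughout, the labels are $1,\dots,d$, with $d\ge2$.

\begin{definition}\label{def:nat}
A class $\cH$ of classifiers on $\cX$ \emph{N-shatters} the points $x_1,\dots,x_N\in\cX$ if there are labels $a_i<b_i$ such that each vector in $\prod_{i=1}^N\{a_i,b_i\}$ equals $(f(x_1),\dots,f(x_N))$ for some $f\in\cH$. The \emph{Natarajan dimension} $d_N(\cH)$ is the supremum of the sizes of N-shattered sets.
\end{definition}

\citet{jin2022} bounds this dimension for decision trees, random forests and neural networks. The tree-based bounds come from a direct count, which we recall in Section~\ref{sec:tree} for completeness. Our subject is the main and hardest result of that paper, the $\cO(dp^2)$ bound for networks. It is Theorem~\ref{thm:nn} of Section~\ref{sec:nn}, and its proof occupies Sections~\ref{sec:proof_nn} and~\ref{sec:proof_signs}.

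\subsection{Growth functions}

The growth function $G(\cH,N)$ is the largest number of label vectors that $\cH$ produces on $N$ points. Shattering $N$ points forces $2^N\le G(\cH,N)$. For networks we count only the $2^N$ vectors named in Definition~\ref{def:nat}. Either count is turned into a bound on $N$ by the following implication, valid for $c,n,N\ge1$:
\begin{equation}\label{eq:solve}
2^N\le (cN/n)^n\quad\Longrightarrow\quad N\le 2n\log_2(2c).
\end{equation}
Indeed, $y=N/n$ satisfies $2^y\le cy\le 2c\cdot2^{y/2}$.

\subsection{Related work}

The shortest previous proof that we know has two parts. The first reduces the network to a list of polynomials in its weights, as in \citet{goldberg1995}, \citet{sontag1998} and \citet{jin2022}. The second, which holds the difficulty, is the bound of \citet{warren1968} on the number of sign patterns of such a list. Other work on network capacity imports this bound as well \citep{bartlett2019,huang2025,zhang2026}.

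The standard proof of Warren's bound passes from sign patterns to connected components of the complement of the zero sets, and from these to components of intersections of zero sets. It then deforms each intersection into a smooth hypersurface, uses Sard's theorem to find a function with nondegenerate critical points, and counts those points by B\'ezout's theorem. See \citet{milnor1964}, \citet{warren1968} and \citet[Chapters 7--8]{anthony1999}.

We keep the first part, in condensed form, and replace the whole second part by one unconstrained minimization and a count of monomials. Connected components, smoothness of zero sets, nondegeneracy and B\'ezout's theorem play no role. This use of a penalized minimizer to encode a sign pattern is our contribution, and we are not aware of an earlier occurrence.

Its ingredients are borrowed. Shifting polynomials into general position is a standard step in proofs of Warren's bound. Adding high even powers, so that the critical equations reduce all monomials to a finite list, comes from algorithmic real algebraic geometry \citep[Chapter 12]{basu2006}, and Lemma~\ref{lem:crit} is that known observation. Quadratic penalties go back to \citet{courant1943}, and describing a labeling through a few constraints is the idea of sample compression \citep{littlestone1986}. Closest in spirit is the linear algebra argument of \citet{ronyai2001}, which counts zero patterns rather than sign patterns. Finally, we compare only the two labels $a_i,b_i$ at each point, as is usual for linear predictors \citep[Chapter 29]{shalev2014}.

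\section{Tree-based function class}\label{sec:tree}

A depth-$L$ decision tree on $\RR^p$ is a complete binary tree with $2^{L-1}$ labeled leaves. Each internal node routes the input by testing whether one coordinate is at most a threshold. Let $\Pi^{\mathrm{forest}}_{L,T,d}$ be the class of plurality votes of $T$ such trees, with ties going to the smallest label. Single trees are the case $T=1$.

\begin{theorem}\label{thm:tree}
We have $d_N(\Pi^{\mathrm{forest}}_{L,T,d})\le T2^L\log_2(2^{L+1}pdT)$.
\end{theorem}

This gives $\cO(L2^L\log(pd))$ for trees and $\cO(LT2^L\log(pdT))$ for forests. The count behind it is that of \citet{jin2022}, and we claim no novelty for it. See \citet{leboeuf2020} for trees with two labels.

\begin{remark}
The forest theorem of \citet{jin2022} is stated with $\log(pd)$, while its proof ends with $\log(pdT)$. The second form is the correct one. By a lemma of \citet{kupavskii2016}, for every $k\ge2$ there are $(k+3)2^{k-2}$ axis-parallel rectangles in the plane such that each subfamily consists of exactly the rectangles that meet some set of $2^{k-1}$ points. Following \citet{csikos2018}, map $[a,b]\times[a',b']$ to $(a,-b,a',-b')\in\RR^4$. Containing a given point is then a conjunction of four threshold tests, so a depth-$5$ tree decides it. The union of $2^{k-1}$ such rules becomes a majority vote after adding $2^{k-1}-1$ trees that always vote yes. Thus for $p=4$, $L=5$, $d=2$ and $T=2^k-1$, the dimension is $\Omega(T\log T)$.
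\end{remark}

\section{Neural network function class}\label{sec:nn}

\subsection{Binary, linear and ReLU activations}

Fix a layered feed-forward structure $S$ with at least one hidden layer and at most $p$ edges entering hidden nodes. Every edge carries a real weight. A hidden node forms the weighted sum $z$ of the outputs of its predecessors. According to its type, it then outputs $\mathbf 1\{z>0\}$ (binary), $z$ (linear) or $z\mathbf 1\{z>0\}$ (ReLU). The output layer computes $d$ scores, each a weighted sum over the last hidden layer. These output weights are not counted in $p$.

For a vector $w$ of all the weights, the prediction $f(x;w)$ is the label with the highest score, with ties going to the smallest label. Let $\Pi^{\mathrm{ReLU}}_{p,S}$ be the class of all the maps $f(\cdot\,;w)$. When $S$ has no ReLU node, the class is also written $\Pi^{\mathrm{binary}}_{p,S}$. The next statement therefore contains both network theorems of \citet{jin2022}.

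\begin{theorem}[Main theorem]\label{thm:nn}
For all $p\ge1$, $d\ge2$ and every structure $S$ as above,
\[
d_N(\Pi^{\mathrm{ReLU}}_{p,S})\le 16(d+1)p^2 .
\]
\end{theorem}

\subsection{Dependence on the number of classes}

\citet{jin2022} asks whether the dependence on $d$ can be improved. A small change in the proof shows that $d$ need only multiply $p$.

\begin{theorem}\label{thm:sharp}
In the same setting, $d_N(\Pi^{\mathrm{ReLU}}_{p,S})=\cO(p^2+dp)$, with an absolute implied constant.
\end{theorem}

\begin{remark}
The term $dp$ is necessary. One hidden layer of $p$ linear nodes, each reading its own feature, yields all homogeneous linear $d$-class predictors on $\RR^p$. For $p\ge2$ these have Natarajan dimension at least $(d-1)(p-1)$ \citep[Chapter 29]{shalev2014}; see also \citet{liu2026}.
\end{remark}

\section{Technical proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

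A forest has $n=T2^{L-1}$ leaves and fewer internal nodes. On $N\ge1$ points, each test has at most $p(N+1)\le2pN$ behaviors, and each leaf has $d$ possible labels. Hence $G(\Pi^{\mathrm{forest}}_{L,T,d},N)\le(2pdN)^n$. Apply \eqref{eq:solve} with $c=2pdn$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nn}}\label{sec:proof_nn}

The \emph{pattern} of real polynomials $P_1,\dots,P_R$ at a point $w$ is the vector $s\in\{-1,1\}^R$ with $s_r=1$ exactly when $P_r(w)>0$. The following Warren-type estimate is proved from scratch in Section~\ref{sec:proof_signs}.

\begin{lemma}\label{lem:signs}
If $R\ge n\ge1$, then $R$ polynomials of degree at most $D$ on $\RR^n$ have at most $(2D+1)^n(2eR/n)^n$ patterns.
\end{lemma}

A hidden node with no incoming edge always outputs $0$, so we may delete such nodes until none is left. The set $V$ of hidden nodes then has size at most $p$, and there are at most $dp$ output weights. Adding unused variables if necessary, we take $w\in\RR^n$ with $n=p+dp$. Let $x_1,\dots,x_N$ be N-shattered, with labels $a_i<b_i$. We may assume $N\ge n$.

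Call the bit $\mathbf 1\{z>0\}$ the \emph{state} of a hidden node with weighted sum $z$. For $\tau\in\{0,1\}^V$, \emph{freeze} the network by making each binary node $v$ output $\tau_v$ and each ReLU node $v$ output $\tau_vz$. Run the frozen network on $x_i$. Let $z_{i,\tau,v}(w)$ be the weighted sum at $v$, and let $g_{i,\tau}(w)$ be the score of $b_i$ minus the score of $a_i$. Each layer raises the degree in $w$ by at most one. So we obtain at most $R=N(p+1)2^p$ polynomials, each of degree at most $p+1$.

Their pattern at $w$ determines the true states on each $x_i$, layer by layer. Indeed, if $\tau$ agrees with the true states in the layers before $v$, then $z_{i,\tau,v}(w)$ is the true weighted sum at $v$, and its sign gives the state of $v$. Now let $\tau$ be the full vector of true states on $x_i$. A prediction $f(x_i;w)$ that lies in $\{a_i,b_i\}$ equals $b_i$ exactly when $g_{i,\tau}(w)>0$.

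The $2^N$ weight vectors that realize the shattering therefore have distinct patterns. By Lemma~\ref{lem:signs},
\[
2^N\le (cN/n)^n,\qquad c=2e(2p+3)(p+1)2^p .
\]
Since $2c\le4e\cdot5^p\cdot2^p\cdot2^p\le2^{8p}$, implication \eqref{eq:solve} gives $N\le16pn=16(d+1)p^2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:signs}}\label{sec:proof_signs}

We first count the points that will serve as codes. A critical point is a zero of the gradient.

\begin{lemma}\label{lem:crit}
Let $k\ge2$ and let $P$ be a polynomial of degree less than $k$. Then $w_1^k+\dots+w_n^k+P(w)$ has at most $(k-1)^n$ critical points in $\RR^n$.
\end{lemma}

\begin{proof}
Let $Z$ be any finite set of critical points. On $Z$ we have $w_j^{k-1}=-\partial_jP/k$, and the right side has degree less than $k-1$. So a monomial divisible by some $w_j^{k-1}$ agrees on $Z$ with a polynomial of smaller degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(k-1)^n$ monomials whose exponents are all at most $k-2$. Polynomials interpolate arbitrary values on a finite set, so these monomials span $\RR^Z$. Hence $|Z|\le(k-1)^n$.
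\end{proof}

Now let $P_1,\dots,P_R$ be as in Lemma~\ref{lem:signs}. For each of their patterns $s$, fix a point $w^{(s)}$ at which it occurs. Put
\[
\rho(w)=\sum_{j=1}^n w_j^{2D+2},\qquad B=\max_s\rho(w^{(s)}).
\]

\paragraph{Step 1: shift.}
Let $Q_r=P_r-t_r$. For all sufficiently small $t_1,\dots,t_R>0$ we have $s_rQ_r(w^{(s)})>0$ for every $s$ and $r$. Choose such shifts so that no $n+1$ of the $Q_r$ have a common zero. Almost every choice works, because a common zero places the corresponding $n+1$ shifts in the image of a fixed polynomial map $\RR^n\to\RR^{n+1}$, and this image has measure zero. (The map is Lipschitz on each cube, so the image of the cube is covered by $m^n$ balls of radius $\cO(1/m)$, for every $m$.)

\paragraph{Step 2: choose a penalty.}
If $A\subseteq\{1,\dots,R\}$ and $|A|>n$, then $\sum_{r\in A}Q_r^2$ has a positive minimum on the compact set $\{\rho\le B\}$. So we can fix one $\lambda>0$ large enough that the polynomials
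\[
F_A=\rho+\lambda\sum_{r\in A}Q_r^2
\]
satisfy $F_A>B$ on all of $\RR^n$ whenever $|A|>n$.

\paragraph{Step 3: minimize.}
Given a pattern $s$, consider the regularized squared hinge loss
\[
H_s=\rho+\lambda\sum_{r=1}^R\min\{s_rQ_r,0\}^2 .
\]
It is continuously differentiable and tends to infinity with $\|w\|$, so it has a minimizer $u$. Let $A=\{r: s_rQ_r(u)\le0\}$. The derivative of $y\mapsto\min\{y,0\}^2$ is $2\min\{y,0\}$, so $H_s$ and $F_A$ have the same value and the same gradient at $u$. Therefore
\[
\nabla F_A(u)=0,\qquad F_A(u)=H_s(u)\le H_s(w^{(s)})=\rho(w^{(s)})\le B .
\]
By Step 2, $|A|\le n$.

\paragraph{Step 4: count.}
The triple $\big(A,(s_r)_{r\in A},u\big)$ determines $s$, because $s_r$ is the sign of $Q_r(u)$ for every $r\notin A$. The number of choices for $A$ is at most
\[
\sum_{j\le n}\binom Rj\le(R/n)^n(1+n/R)^R\le(eR/n)^n .
\]
Given $A$, there are at most $2^n$ choices for the signs on $A$. There are at most $(2D+1)^n$ choices for $u$, by Lemma~\ref{lem:crit} applied to $F_A$ with $k=2D+2$. Multiplying the three counts proves Lemma~\ref{lem:signs}, and completes the proof of the main theorem. \hfill$\square$

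\subsection{Proof of Theorem~\ref{thm:sharp}}

Keep the notation of Section~\ref{sec:proof_nn}, again with $N\ge n$. As in \citet{bartlett2019}, we count the hidden states first and the outputs second.

The $z_{i,\tau,v}$ are at most $Np2^p$ polynomials of degree at most $p$ in the $p$ hidden weights alone. By Lemma~\ref{lem:signs}, the table $(\tau^1,\dots,\tau^N)$ of true states on $x_1,\dots,x_N$ takes at most $\big(2e(2p+1)2^pN\big)^p$ values.

Fix one table. Among the shattering weight vectors with this table, the labeling is determined by the pattern of the $N$ polynomials $g_{i,\tau^i}$. To count these patterns, repeat Steps 1--4 with
\[
\rho(w)=\sum_{j\text{ hidden}}w_j^{4p+4}+\sum_{j\text{ output}}w_j^4 .
\]
Only the number of critical points of $F_A$ changes. Assign degree $1$ to each hidden weight and degree $p+1$ to each output weight. Every term of $\rho$ then has degree $4p+4$. Each $g_{i,\tau^i}$ is linear in the output weights, so it has degree at most $2p+1$, and $F_A-\rho$ has degree at most $4p+2$. The equation $\partial_jF_A=0$ thus rewrites $w_j^{4p+3}$ (for a hidden weight) or $w_j^3$ (for an output weight) as a polynomial of smaller degree. The proof of Lemma~\ref{lem:crit}, with this notion of degree, gives at most $(4p+3)^p3^{dp}$ critical points.

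Summing over the tables, we obtain
\[
2^N\le\big(2e(2p+1)2^pN\big)^p\,(4p+3)^p\,3^{dp}\,(2eN/n)^n\le C^{p^2+n}(N/n)^{2n}
\]
for an absolute constant $C\ge1$. The last step uses $N^p=p^p(d+1)^p(N/n)^p\le p^p2^n(N/n)^n$. Apply \eqref{eq:solve} with $2n$ in place of $n$ and $c=2C^{(p^2+n)/(2n)}$. This yields
\[
N\le8n+2(p^2+n)\log_2C=\cO(p^2+dp). \tag*{$\square$}
\]

\end{document}
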